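# The Price of a Missing Noiseless Gradient: A Sharp Exponent for Symmetrization under Arbitrary IID Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armacki, Bajović, Jakovetić and Kar showed that one noiseless gradient lets nonlinear SGD find an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-4})$ oracle calls, under IID noise that need not be symmetric or have any moments. We determine the cost of doing without that gradient. Let queries lie in a ball of radius $R$ in $\mathbb R^d$, on which the cost satisfies $|F(x)-F(-x)|\le B$, and set $\lambda=dB^2/(8R^2\epsilon^2)$. When $R\epsilon$ is large, the minimax complexity is $e^{(1+o(1))\lambda}$, up to dimension-free factors polynomial in $1/\epsilon$. In particular, the constant $8$ is sharp. The lower bound holds for all randomized algorithms, even with strongly convex costs and shifted Gaussian noise. The upper bound comes from a method that recovers the missing gradient from the shape of the cost. Adaptivity is essential for this recovery, since any fixed set of queries needs $e^{(2-o(1))\lambda}$ calls. For bounded costs and unrestricted queries, the method uses $\widetilde O(\epsilon^{-4})$ calls under every IID noise law, with no noiseless gradient, symmetry, density, moment or unbiasedness condition.

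## 1 Introduction

We consider the problem of finding an $\epsilon$-stationary point, meaning $\|\nabla F(x)\|\le\epsilon$, of a smooth non-convex cost $F:\mathbb R^d\to\mathbb R$. The cost is accessed through the oracle

$$g(x)=\nabla F(x)+z, \tag{1}$$

where the noise vectors of different calls are independent and identically distributed (IID), with an unknown law.

Armacki, Bajović, Jakovetić and Kar [1] use the fact that the noise in $g(x)-g(0)$ is symmetric for every such law. Their method N-SGE adds the noiseless gradient $\nabla F(0)$ to this difference and needs $\widetilde O(\epsilon^{-4})$ calls, with no moment assumption. When $\nabla F(0)$ is unavailable, their method N-MSGE estimates it by mini-batches. This requires unbiased noise with a moment of order $p\in(1,2]$, and it raises the complexity to $\epsilon^{-(6p-4)/(p-1)}$.

We ask how much of the N-SGE guarantee survives if the noiseless gradient is removed and no condition on the noise replaces it. The pairs $(F,z)$ and $(F+\langle b,\cdot\rangle,z-b)$ produce the same oracle, so the missing information must come from the shape of $F$. Two quantities govern the answer: the radius $R$ within which the algorithm may query, and a bound $B$ on $|F(x)-F(-x)|$ within that radius. They enter through

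$$\lambda=\frac{dB^2}{8R^2\epsilon^2}. \tag{2}$$

**Table 1.** Oracle complexity, with the smoothness, initial gap, noise scale and $B$ fixed. In the last two rows, $\eta>0$ is arbitrary, condition (6) holds and $\lambda\ge4$.

| Work | Noise | Other requirement | Complexity |
|---|---|---|---|
| [2, 3] | unbiased, $p$-th moment, may depend on $x$ | none | $\widetilde O(\epsilon^{-\frac{3p-2}{p-1}})$ |
| N-SGE [1] | IID, density condition | noiseless gradient | $\widetilde O(\epsilon^{-4})$ |
| N-MSGE [1] | IID, density condition, unbiased, $p$-th moment | none | $\widetilde O(\epsilon^{-\frac{6p-4}{p-1}})$ |
| Corollary 1 | any IID law | bounded cost, unrestricted queries | $\widetilde O(\epsilon^{-4})$ |
| Theorem 3 | any IID law | parameters $B,R$ | $\widetilde O(\epsilon^{-4}+\epsilon^{-2}e^{(1+\eta)\lambda})$ |
| Theorem 1 | shifted Gaussian | parameters $B,R$ | $\Omega\big((1+\frac1{d\epsilon^2})e^{(1-\eta)\lambda}\big)$ |

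**Literature review.** The guarantees known to us either use a noiseless gradient or tie the noise law to the origin. For unbiased noise with a $p$-th moment, clipping and normalization attain the optimal rate [2, 3], and tight bounds under smoothness of the samples appear in [4]. Symmetry about the origin can replace the moment condition [5, 1]. The oblivious-noise model of [6] allows an arbitrary additive component, provided that it has an atom at zero. The recent medoid method of Vukovic and Jakovetic [7] treats asymmetric IID noise by again assuming a noiseless reference gradient. For general biased oracles, the guarantees stop at a gradient norm comparable to the bias [8, 9].

The closest analogue of our lower bound comes from misspecified linear bandits. There, a uniform error in the values of a linear function is amplified by about $\sqrt{d/\log N}$ after $N$ queries [10, 11]. The same factor is classical in oracle-based convex geometry [12]. Hiding a random direction is a standard device [13, 14]. Our algorithm uses four known tools: a medoid estimator [13, 15], smoothing over a ball [13, 16], the local-entropy transform [17], and the Gaussian rotation of Maurey and Pisier [18].

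**Contributions.** We prove that one noiseless gradient can be worth exponentially many noisy ones, and we identify the exponent with its leading constant (Theorems 1 and 3). We show that estimating the reference gradient from any fixed collection of query points at least doubles this exponent (Theorem 2). For bounded costs and unrestricted queries, we remove the noiseless gradient from the $\widetilde O(\epsilon^{-4})$ guarantee of [1] (Corollary 1). For such costs this improves on N-MSGE for every $p$. When $p<4/3$, it also beats the $\epsilon^{-p/(p-1)}$ samples needed to estimate a single heavy-tailed mean.

**Technical challenges and novelty.** The main difficulty is matching the constant in (2). A natural approach is to sample the ball and keep any reference gradient consistent with the bound $B$. Theorem 2 shows that this cannot attain the constant. We instead use rare random points to propose corrections, and test each proposal along a long line segment. A proposal must have constant correlation with the unknown error, although the oscillation of $F$ can be much larger than that error. The local-entropy transform suppresses this oscillation at a cost of $e^{O(\eta\lambda)}$ calls, and we evaluate it without any factor of $d$.

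**Paper organization.** Section 2 describes the method, Section 3 states the results, Section 4 discusses them, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** Norms are Euclidean and logarithms are natural. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. Constants $c,C,C_0$, and those in $O(\cdot)$, depend only on a slack parameter $\eta$, except where other parameters are declared fixed. The notation $\widetilde O(\cdot)$ also hides logarithmic factors.

## 2 Proposed Methods

We call the method Self-Calibrated SGE (SC-SGE). It maintains an estimate $a$ of $\nabla F(0)$, with error $b=a-\nabla F(0)$. Every correction of $a$ uses the implication

$$\|v\|\le1,\quad \langle b,v\rangle\ge\gamma>0\quad\Longrightarrow\quad\|b-\gamma v\|^2\le\|b\|^2-\gamma^2. \tag{3}$$

Fix $\eta\in(0,1/100]$. The parameters $L,\Delta,\sigma$ are the smoothness, initial gap and noise scale defined in Section 3.1.

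### 2.1 The symmetrized oracle

Given $w_1,\dots,w_k$, let $r_i$ be the least radius such that the closed ball around $w_i$ contains more than half of the points. The *medoid* is the first $w_i$ that minimizes $r_i$. Let $\mathcal S(x)$ be the medoid of $k$ independent copies of $g(x)-g(0)$.

Whenever we *estimate a mean*, we use the medoid of independent sample averages. For variance at most $V$, accuracy $\omega$ and failure probability $\delta$, this takes

$$O\big((1+V/\omega^2)\log(2/\delta)\big) \tag{4}$$

samples; see Appendix C.1.

### 2.2 Calibration

Set

$$\Gamma=\frac{B\sqrt d}{2\eta R},\qquad r=\frac{\eta R}{\sqrt d},\qquad s=\frac{(1-5\eta)R}{\sqrt d},\qquad \kappa=\frac{\eta^{5/2}}{24}.$$

Let $n_0=\lceil((\sqrt{LB}+\epsilon)^2+9\sigma^2)/\epsilon^2\rceil$. With fresh $U_j$ uniform in the unit ball, define

$$\hat g(x)=a+\frac1{2n_0}\sum_{j=1}^{n_0}\big[\mathcal S(x+\eta RU_j)+\mathcal S(-x-\eta RU_j)\big].$$

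The *levels* are the numbers $\tau\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\tau<2\Gamma$. At level $\tau$, put

$$\lambda_\tau=\frac{dB^2}{8R^2\tau^2}=\frac{\eta^2\Gamma^2}{2\tau^2}\in\Big[\frac{\eta^2}8,\lambda\Big],\qquad \beta=\frac{\eta\lambda_\tau}B.$$

A *trial* draws independent $Y\sim N(0,s^2I)$, $Z_0,\dots,Z_n\sim N(0,I)$, and angles $\varphi_{ij}$ uniform on $[0,\pi/2]$, for $1\le i\le n$ and $1\le j\le m$. Write

$$Z_{ij}=Z_0\cos\varphi_{ij}+Z_i\sin\varphi_{ij},\qquad Z'_{ij}=-Z_0\sin\varphi_{ij}+Z_i\cos\varphi_{ij}.$$

The trial computes

$$\hat D_i=\frac{\pi r}{2m}\sum_{j=1}^m\langle\hat g(Y+rZ_{ij}),Z'_{ij}\rangle,\qquad
\hat\theta=\frac{\sum_{i=1}^ne^{\beta\hat D_i}\,\hat g(Y+rZ_i)}{\sum_{i=1}^ne^{\beta\hat D_i}}, \tag{5}$$

and returns $v=\hat\theta/\|\hat\theta\|$ if $\hat\theta\ne0$. It is abandoned, before any oracle call, if an argument of $\hat g$ in (5) has norm above $(1-3\eta)R$.

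**Algorithm 1 (calibration to accuracy $\epsilon$).**

1. With $a=0$, estimate $\mathbb E\hat g(0)$ to accuracy $\epsilon/2$. Set $a$ to the negative of the estimate.
2. For each level $\tau$, in decreasing order, repeat the following a fixed number of times.
   - Run a trial.
   - If it returns $v$, *test* $v$: estimate $\mathbb E\langle\hat g(tv),v\rangle$ to accuracy $\kappa\tau/8$, where $t$ is uniform on $[-R/2,R/2]$.
   - If the estimate is at least $3\kappa\tau/4$, set $a\leftarrow a-(\kappa\tau/2)v$.

The values of $n,m$ and the number of repetitions are given in Appendices C.3 and C.4.

### 2.3 Descent

**Algorithm 2.** Put $\omega=\eta\epsilon/4$ and $T=\lceil2L\Delta/\omega^2\rceil$. Run at most $\lfloor16/\eta^2\rfloor+1$ rounds, each starting from $x^0=0$.

1. For $t=0,\dots,T-1$, let $g^t$ estimate $a+\mathbb E\mathcal S(x^t)$ to accuracy $\omega$. If $\|g^t\|\le3\omega$, output $x^t$ and stop. Otherwise set $x^{t+1}=x^t-(\omega/L)g^t/\|g^t\|$.
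2. If the round produced no output, set $a\leftarrow a+Lx^T/T$.

If no round produces an output, return $0$. SC-SGE is Algorithm 1 with accuracy $(1-\eta)\epsilon$, followed by Algorithm 2.

## 3 Main Results

### 3.1 Preliminaries

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** For all $\|x\|\le R$, we have $|F(x)-F(-x)|\le B$.

**Assumption 3.** The noise in (1) is IID, and two independent copies satisfy $\mathbb P(\|z-z'\|\le\sigma)\ge3/4$.

**Remark 1.** Every continuous cost satisfies Assumption 2 for some $B$. A loss with values in $[0,B]$ satisfies it for every $R$, also after adding an even regularizer such as weight decay. Every noise law satisfies Assumption 3 for some $\sigma$, and shifting the law does not change $\sigma$.

Algorithms may be randomized and adaptive, and they know $d,R,L,\Delta,B,\sigma,\epsilon$. Their queries and output must lie in the ball $\|x\|\le R$. Let $N^\star$ be the least number of calls with which some algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1–3. Define $N_p^\star$ in the same way for IID noise with $\mathbb Ez=0$ and $\mathbb E\|z\|^p\le\sigma^p$, where $p\in(1,2]$.

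We work in the regime

$$R\epsilon\ge C_0(B+\Delta),\qquad L\min\{B,\Delta\}\ge C_0\epsilon^2, \tag{6}$$

where $C_0=C_0(\eta)$ is sufficiently large. Neither condition involves $d$. Some condition on $R\epsilon/B$ is necessary: under the second inequality, $N^\star=\infty$ whenever $R\epsilon\le B/4$ (Appendix B.1).

### 3.2 Analysis setup

Throughout this subsection, Assumptions 1–3 and (6) hold, and $\eta\le1/100$.

**Lemma 1.** *We have $\mathcal S(x)=\nabla F(x)-\nabla F(0)+\xi$. The errors $\xi$ of different calls are IID and symmetric, their law does not depend on $x$, and $\mathbb P(\|\xi\|>3\sigma)\le e^{-k/8}$.*

The remaining statements of this subsection concern the *ideal* oracle, in which $\xi$ is replaced by $\xi\mathbf 1\{\|\xi\|\le3\sigma\}$. This error is bounded and has mean zero. We return to the real oracle in the proof of Theorem 3.

**Lemma 2.** *There is a $C^1$ function $H:\mathbb R^d\to[-B/2,B/2]$ with $\|\nabla H\|\le\Gamma$ such that, for $\|x\|\le(1-3\eta)R$, the vector $\hat g(x)$ has mean $\nabla H(x)+b$ and variance at most $\epsilon^2$.*

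At level $\tau$, define

$$h(x)=H(x)+\langle b,x\rangle,\qquad \Lambda(y)=\frac1\beta\log\mathbb E\,e^{\beta h(y+rZ)},\qquad q_\tau=\frac{\eta^{7/2}}{120}e^{-(1+14\eta)\lambda_\tau},$$

where $Z\sim N(0,I)$.

**Lemma 3.** *Suppose that $\tau\le\|b\|\le2\tau$, and let $u=b/\|b\|$. Then $\|\nabla\Lambda\|\le5\eta^{-3/2}\tau$ everywhere. Moreover, for $Y\sim N(0,s^2I)$,*

$$\mathbb P\big(\langle u,\nabla\Lambda(Y)\rangle\ge\eta\tau/2\big)\ge4q_\tau.$$

**Lemma 4.** *The integers $n,m$ can be chosen so that a trial evaluates $\hat g$ at most $Ce^{7\eta\lambda_\tau}$ times and has the following property. If $\tau\le\|b\|\le2\tau$, then with probability at least $q_\tau$ it returns $v$ with $\langle b,v\rangle\ge\kappa\tau$.*

**Proposition 1.** *With probability at least $1-\delta$, Algorithm 1 ends with $\|b\|\le\epsilon$. It calls $\mathcal S$ at most*

$$C\,\frac{LB+\sigma^2}{\epsilon^2}\,e^{(1+22\eta)\lambda}\log^2(2/\delta)$$

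*times.*

**Proposition 2.** *If Algorithm 2 starts with $\|b\|\le(1-\eta)\epsilon$, then it outputs an $\epsilon$-stationary point with probability at least $1-\delta$. It calls $\mathcal S$ at most*

$$C\,\frac{L\Delta(\sigma^2+\epsilon^2)}{\epsilon^4}\log\frac{2L\Delta}{\epsilon^2\delta}$$

*times.*

Given a noiseless gradient, we can start with $b=0$. Proposition 2 then gives complexity $\widetilde O(\epsilon^{-4})$ for every $d$ and every $\lambda$.

### 3.3 Lower bounds

**Theorem 1.** *Let $\eta\in(0,1)$, let (6) hold, and let $\lambda\ge4$. Then*

$$N^\star\ge N_0:=\frac1{72}\max\Big\{1,\frac{\sigma^2}{d\epsilon^2}\Big\}e^{(1-\eta)\lambda}.$$

*If also $\sigma\ge6\epsilon$, then*

$$N_p^\star\ge\min\Big\{N_0,\ \frac1{20}\Big(\frac{\sigma}{6\epsilon}\Big)^{p/(p-1)}\Big\}.$$

*Both bounds hold for strongly convex costs. If $\Delta\ge B/2$, they also hold for costs with values in $[-B/2,B/2]$.*

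The hard noise laws have everywhere positive densities. They therefore satisfy the noise assumptions that [1] imposes on N-SGE and N-MSGE, respectively.

The next result concerns estimating $\nabla F(0)$. It covers mini-batches at any collection of reference points chosen in advance.

**Theorem 2.** *Let $\eta\in(0,1)$, let (6) hold, and let $\lambda\ge4$. Suppose that a procedure chooses all its queries before seeing any answers. If it estimates $\nabla F(0)$ to accuracy $\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3, then it makes at least $c\,e^{(2-\eta)\lambda}$ calls.*

### 3.4 Matching guarantees

**Theorem 3.** *Let $\eta,\delta\in(0,1)$, and let Assumptions 1–3 and (6) hold. Put*

$$Q=\frac{L\Delta(\sigma^2+\epsilon^2)}{\epsilon^4}+\frac{LB+\sigma^2}{\epsilon^2}e^{(1+\eta)\lambda}.$$

*SC-SGE, run with slack $\eta/100$, outputs an $\epsilon$-stationary point with probability at least $1-\delta$. It makes at most $CQ\log^3(Q/\delta)$ calls to (1), all within radius $R$.*

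**Corollary 1.** *Fix $L,\Delta,B,\sigma>0$, and let $\epsilon\to0$ with $R\epsilon\to\infty$.*

1. *If $\limsup\lambda/\log(1/\epsilon)<2$, then $N^\star=\widetilde O(\epsilon^{-4})$. This includes bounded costs with unrestricted queries, in every dimension.*
2. *If $\lambda/\log(1/\epsilon)\to\alpha\in[2,\infty)$ and $d=\epsilon^{-o(1)}$, then $N^\star=\epsilon^{-2-\alpha+o(1)}$.*
3. *If $\lambda/\log(1/\epsilon)\to\infty$, then*
$$\log N^\star=(1+o(1))\frac{dB^2}{8R^2\epsilon^2}.$$

**Corollary 2.** *Fix also $p\in(1,2]$ and $\eta\in(0,1)$. In the same limit,*

$$N_p^\star=\widetilde O\Big(\epsilon^{-4}+\min\big\{\epsilon^{-p/(p-1)},\ \epsilon^{-2}e^{(1+\eta)\lambda}\big\}\Big).$$

*If $p\le4/3$, then in case 2 of Corollary 1 we have $N_p^\star=\epsilon^{-\min\{p/(p-1),\,2+\alpha\}+o(1)}$.*

## 4 Insights and Discussion

**Proof sketch of Theorems 1 and 3.** A cost with range $B$ can be exactly linear, with slope about $\epsilon$, on a slab of half-width $B/(2\epsilon)$. A shift of the noise cancels this slope. If the slab has a random normal, a query of norm $R$ leaves it with probability about $e^{-\lambda}$. This gives the lower bound.

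Conversely, a residual error $b$ of norm above $\epsilon$ cannot stay cancelled over a wider slab. A random point therefore has probability about $e^{-\lambda}$ of revealing a gradient with a component along $b$. After ordinary smoothing, however, the correlation is only guaranteed to be of order $\lambda^{-1/2}$. The line test resolves correlations of order $B/(R\epsilon)=\sqrt{8\lambda/d}$, so this argument stops at $\lambda\approx\sqrt d$. Lemma 3 raises the correlation to a constant, which extends the argument until $\lambda$ is a small multiple of $d$.

**Discussion and comparison with prior work.** Suppose that the root-mean-square size of the weights is at most one, so that $R=\sqrt d$, and that $d\epsilon^2\to\infty$. With one noiseless gradient, $\widetilde O(\epsilon^{-4})$ calls suffice. Without it, the complexity is

$$\exp\big((1+o(1))B^2/(8\epsilon^2)\big).$$

No choice of nonlinearity or estimator can therefore remove the noiseless gradient from Theorem 2 of [1] in this regime. It can be removed once $R$ exceeds

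$$\frac B{4\epsilon}\sqrt{\frac d{\log(1/\epsilon)}}$$

by any fixed factor above one. By Corollary 1, this threshold is exact when $\log(1/\epsilon)\ll d=\epsilon^{-o(1)}$.

Our upper bound uses the IID structure, as N-SGE and N-MSGE do. It does not apply to the state-dependent noise allowed in [2, 3, 4], and it requires known problem parameters. We do not address whether its $\epsilon^{-4}$ term is optimal.

## 5 Conclusion

Under arbitrary IID noise, exploring the cost can replace the noiseless gradient used in symmetrization. The price is $e^{(1+o(1))\lambda}$ up to polynomial factors, and attaining it requires adaptive queries. Two questions remain open: the exact polynomial prefactor in high dimension, and the exact exponent when $R\epsilon/B$ stays constant.

## Appendix A. Introduction

Appendix B proves the lower bounds, and Appendix C proves the upper bounds and corollaries. Throughout, $\eta\le1/100$. Replacing $\eta$ by $\eta/100$ at the end gives the theorems as stated.

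We use two standard tail bounds. For $u$ uniform on the unit sphere, a fixed unit vector $v$, a vector $Z\sim N(0,I_d)$ and $t>0$,

$$\mathbb P(\langle u,v\rangle>t)\le e^{-dt^2/2},\qquad \mathbb P\big(\|Z\|>(1+t)\sqrt d\big)\le e^{-dt^2/2}. \tag{7}$$

The first is the spherical cap bound [19, Lemma 2.2]. The second is Gaussian concentration of the norm.

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

**The instances.** Put $\epsilon'=(1+\eta)\epsilon$ and $\ell=(1-\eta)B/(2\epsilon')$. Let $\phi$ be the odd function with

$$\phi'(t)=\Big(\epsilon'-\frac L4(|t|-\ell)_+\Big)_+.$$

By (6), $\sup|\phi|=\epsilon'\ell+2\epsilon'^2/L\le B/2$. For a unit vector $u$, define

$$F_u(x)=\frac\mu2\|x\|^2+\phi(\langle u,x\rangle),\qquad z=\zeta-\epsilon'u,\qquad \zeta\sim N\Big(0,\frac{\sigma^2}{9d}I\Big).$$

For $\mu=L/2$, the cost is $L$-smooth and $(L/4)$-strongly convex. Also $F_u(0)=0$ and

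$$F_u(x)\ge\frac L4\|x\|^2-\epsilon'\|x\|\ge-\frac{\epsilon'^2}L\ge-\Delta.$$

For $\mu=0$, the cost is $L$-smooth, takes values in $[-B/2,B/2]$, and has gap at most $B/2$. The argument below applies to either choice. Assumption 2 holds because the quadratic term is even. Assumption 3 follows from Markov's inequality and $\mathbb E\|z-z'\|^2=2\sigma^2/9$.

**A reference experiment.** Fix an algorithm with $N$ calls. Let $P_u$ be the joint law of its random seed, transcript and output on instance $u$. Let $P_0$ be this law for the oracle $x\mapsto\mu x+\zeta$. The two oracles agree when $|\langle u,x\rangle|\le\ell$. Elsewhere their means differ by at most $\epsilon'$.

Draw $u$ uniformly from the sphere, and put $\vartheta=\ell/R$. For fixed $x$, (7) gives

$$\mathbb P_u\big(|\langle u,x\rangle|>\vartheta\|x\|\big)\le2\exp\Big(-\frac{(1-\eta)^2}{(1+\eta)^2}\lambda\Big)\le q:=2e^{-(1-4\eta)\lambda}\le\frac1{10}.$$

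Under $P_0$, the output $\hat x$ is independent of $u$. If $|\langle u,\hat x\rangle|\le\vartheta\|\hat x\|$, then $|\langle u,\hat x\rangle|\le\ell$, and

$$\|\nabla F_u(\hat x)\|=\|\mu\hat x+\epsilon'u\|\ge\epsilon'\sqrt{1-\vartheta^2}>\epsilon.$$

The last step uses $\vartheta^2\le\eta/2$, which follows from (6). The average success probability under $P_u$ is therefore at most $1/10+\mathbb E_u\mathrm{TV}(P_0,P_u)$.

**Comparing the experiments.** Let $n_u$ be the expected number, under $P_0$, of queries with $|\langle u,x\rangle|>\ell$. Then $\mathbb E_un_u\le Nq$.

Running both experiments with the same seed and the same $\zeta$'s gives $\mathrm{TV}(P_0,P_u)\le n_u$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_u)\le n_u\frac{9d\epsilon'^2}{2\sigma^2}\le n_u\frac{18d\epsilon^2}{\sigma^2}.$$

By the inequalities of Pinsker and Jensen,

$$\mathbb E_u\mathrm{TV}(P_0,P_u)\le\min\Big\{Nq,\ \frac{3\epsilon}\sigma\sqrt{Nqd}\Big\}.$$

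Success probability $2/3$ forces the left side to be at least $1/2$. Hence $N\ge N_0$.

**Unbiased noise.** Let $\rho=(6\epsilon/\sigma)^{p/(p-1)}$. Use the noise $z=\zeta+\epsilon'(J/\rho-1)u$, where $J$ is an independent Bernoulli($\rho$) variable. This noise has mean zero, and

$$(\mathbb E\|z\|^p)^{1/p}\le\frac\sigma3+2\epsilon'\rho^{-(p-1)/p}\le\sigma.$$

If $N\rho\le1/20$, all $N$ Bernoulli variables vanish with probability at least $19/20$. On that event the run coincides with the previous one. Success then requires $\mathbb E_u\mathrm{TV}(P_0,P_u)\ge2/3-1/10-1/20>1/2$, so again $N\ge N_0$. ∎

Finally, suppose that $R\epsilon\le B/4$, so that $R\le\ell$. The original instances $u$ and $-u$ then have the same oracle on the whole ball, where their gradients differ by $2\epsilon'>2\epsilon$. Every algorithm fails on one of them with probability at least $1/2$. This proves the claim following (6).

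### B.2 Proof of Theorem 2

The construction uses the regular simplex, which is the extremal configuration in Jung's theorem.

Let $\epsilon'=(1+\eta)\epsilon$, $M=\lceil3/\eta\rceil$ and $\nu=8\epsilon^2/L$. By (6) and $\lambda\ge4$, we have $d\ge32C_0^2\ge M$ and $\nu\log M\le\eta\min\{B,\Delta\}$. Draw a uniformly random orthonormal family $u_1,\dots,u_M$, and put

$$G(x)=\nu\log\sum_{j=1}^Me^{\epsilon'\langle u_j,x\rangle/\nu},\qquad f_i(x)=G(x)-\epsilon'\langle u_i,x\rangle\ge0.$$

Let $\psi(t)=t$ on $[0,(1-\eta)B]$. Let $\psi'$ decrease linearly to zero on $[(1-\eta)B,B]$ and vanish afterwards. Instance $i$ has cost $F_i=\psi\circ f_i$ and noise $\zeta+\epsilon'u_i$, with $\zeta$ as above.

The cost takes values in $[0,B]$, and $F_i(0)=\nu\log M\le\Delta$. We have $\|\nabla f_i\|\le4\epsilon$ and $\|\nabla^2f_i\|\le\epsilon'^2/\nu\le L/2$. Thus $\nabla F_i$ has Lipschitz constant at most $L/2+16\epsilon^2/(\eta B)\le L$, and Assumptions 1–3 hold.

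Let $E$ be the event that $\epsilon'\langle u_j-u_i,x\rangle\le(1-2\eta)B$ for all $i,j$ and all $N$ queries $x$. The queries are independent of the family, and $(u_j-u_i)/\sqrt2$ is uniform on the sphere for $i\ne j$. By (7),

$$\mathbb P(E^c)\le NM^2\exp\Big(-\frac{2(1-2\eta)^2}{(1+\eta)^2}\lambda\Big)\le NM^2e^{-(2-12\eta)\lambda}.$$

On $E$, each query has $f_i(x)\le(1-\eta)B$ for every $i$. The answer is then $\nabla G(x)+\zeta$, whichever $i$ is chosen.

The targets are $\nabla F_i(0)=\nabla G(0)-\epsilon'u_i$. The mean squared distance from any point to $k$ of these targets is at least $\epsilon'^2(1-1/k)$. If the point is within $\epsilon$ of all $k$, then $1/k\ge1-(1+\eta)^{-2}\ge\eta$. For uniformly random $i$, the success probability is therefore at most $1/3+\mathbb P(E^c)$. It follows that $N\ge e^{(2-12\eta)\lambda}/(3M^2)$. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proofs of Lemmas 1 and 2

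*Proof of Lemma 1 and (4).* Suppose that more than half of $w_1,\dots,w_k$ lie within $\rho$ of a point $w$. The medoid then has radius at most $2\rho$, and its ball contains one of those points. Hence the medoid lies within $3\rho$ of $w$.

If the $w_i$ are independent and each lies within $\rho$ of $w$ with probability at least $3/4$, Hoeffding's inequality bounds the failure probability by $e^{-k/8}$. Applying this to sample averages, with Chebyshev's inequality, proves (4). Applying it to $g(x)-g(0)$ proves the tail bound of the lemma.

The index of the medoid depends only on pairwise distances. It is unchanged by translating all the points or by negating all the noise differences. These differences are jointly symmetric, so the law of $\xi$ is symmetric and does not depend on $x$. ∎

*Proof of Lemma 2.* Let $F_o(x)=(F(x)-F(-x))/2$. This function is $L$-smooth, and $|F_o|\le B/2$ on the ball of radius $R$. For $\|x\|\le(1-\eta)R$, a unit vector $v$ and $0<t\le\eta R$,

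$$2t\langle\nabla F_o(x),v\rangle\le F_o(x+tv)-F_o(x-tv)+Lt^2\le B+Lt^2.$$

Taking $t=\min\{\sqrt{B/L},\eta R\}$ and using (6) gives $\|\nabla F_o(x)\|\le\sqrt{LB}+\epsilon$.

For $\|x\|\le(1-2\eta)R$, put $H_0(x)=\mathbb EF_o(x+\eta RU)$, with $U$ uniform in the unit ball. Let $S$ be uniform on the unit sphere. By the divergence theorem,

$$\langle\nabla H_0(x),v\rangle=\frac d{\eta R}\mathbb E\big[F_o(x+\eta RS)\langle S,v\rangle\big]\le\frac d{\eta R}\cdot\frac B{2\sqrt d}=\Gamma.$$

Set $H=H_0\circ\Pi$, where $\Pi$ is a radial $C^1$ map that is $1$-Lipschitz, fixes the ball of radius $(1-3\eta)R$, and maps into the ball of radius $(1-2\eta)R$. The bounds on $H$ and $\nabla H$ follow.

For any $x'$, the vector $a+(\mathcal S(x')+\mathcal S(-x'))/2$ equals $\nabla F_o(x')+b$ plus a centered error of norm at most $3\sigma$. Thus $\hat g(x)$ has the stated mean. Its variance is at most $((\sqrt{LB}+\epsilon)^2+9\sigma^2)/n_0\le\epsilon^2$. ∎

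### C.2 Proof of Lemma 3

Let $\Lambda_0(y)=\beta^{-1}\log\mathbb Ee^{\beta H(y+rZ)}$, so that $|\Lambda_0|\le B/2$. Completing the square in the Gaussian density gives

$$\Lambda(y)=\langle b,y\rangle+\tfrac12\beta r^2\|b\|^2+\Lambda_0(y+\beta r^2b). \tag{8}$$

**Gradient bound.** Fix $y$. Let $\widetilde{\mathbb E}$ denote expectation under the law of $Z$ reweighted by $e^{\beta H(y+rZ)}$. Its density with respect to $N(0,I)$ is at most $e^{\beta B}$. Differentiating the Gaussian kernel gives $\nabla\Lambda_0(y)=w/(\beta r)$, where $w=\widetilde{\mathbb E}Z$. By Jensen's inequality,

$$\|w\|^2\le\log\widetilde{\mathbb E}e^{\langle w,Z\rangle}\le\beta B+\tfrac12\|w\|^2.$$

Consequently,

$$\|\nabla\Lambda_0\|\le\frac{\sqrt{2\beta B}}{\beta r}=4\eta^{-3/2}\tau.$$

Together with (8) and $\|b\|\le2\tau$, this proves the first claim.

**Probability bound.** Put $\ell=B/(2(1-\eta)\tau)$. For every $y\perp u$, (8) gives

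$$\frac1{2\ell}\int_{-\ell}^{\ell}\langle u,\nabla\Lambda(y+tu)\rangle\,dt\ge\|b\|-\frac B{2\ell}\ge\eta\tau.$$

The integrand is at most $5\eta^{-3/2}\tau$. It is therefore at least $\eta\tau/2$ on a fraction at least $\eta^{5/2}/10$ of the interval.

Conditionally on the component of $Y$ orthogonal to $u$, the variable $\langle u,Y\rangle$ is $N(0,s^2)$. The required probability is thus at least

$$\frac{\eta^{5/2}}{10}\cdot\frac{2\ell}{s\sqrt{2\pi}}\,e^{-\ell^2/(2s^2)}.$$

Finally, $\ell/s\ge\sqrt{2\lambda_\tau}\ge\eta/2$, and

$$\frac{\ell^2}{2s^2}=\frac{\lambda_\tau}{(1-\eta)^2(1-5\eta)^2}\le(1+14\eta)\lambda_\tau.$$

The probability is therefore at least $4q_\tau$. ∎

### C.3 Proof of Lemma 4

First consider a trial that is never abandoned, in which $\hat g(x)=\nabla h(x)$ outside the ball of radius $(1-3\eta)R$. By Lemma 2, $\|b\|\le2\tau$ and $\epsilon\le\tau<2\Gamma$, every $x$ satisfies

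$$\mathbb E\hat g(x)=\nabla h(x),\qquad \mathbb E\|\hat g(x)\|^2\le(\Gamma+2\tau)^2+\epsilon^2\le V:=29\Gamma^2. \tag{9}$$

Set $\omega=\eta\tau/4$, $A=e^{3\eta\lambda_\tau}$, $\chi=\omega/(256\sqrt V)$, and

$$n=\lceil2^{11}AV/\omega^2\rceil,\qquad m=\lceil20n\beta^2r^2V/\chi^2\rceil.$$

We have $1\le V/\omega^2\le C\lambda_\tau$ and $\beta r\Gamma=\eta\lambda_\tau/2$. Since $\lambda_\tau\ge\eta^2/8$, the number of evaluations is

$$n(m+1)\le C\lambda_\tau^5A^2\le Ce^{7\eta\lambda_\tau}.$$

Condition on $Y=y$. Write $X_i=y+rZ_i$, $\hat g_i=\hat g(X_i)$ and $\theta=\nabla\Lambda(y)$.

**Function differences.** Let $D_i=h(X_i)-h(X_0)$. Integrating $\nabla h$ along the quarter circle from $X_0$ to $X_i$ shows that, given $Z_0,Z_i$, the variable $\hat D_i$ is an average of $m$ independent unbiased estimates of $D_i$.

Without this conditioning, $Z'_{ij}$ is a standard Gaussian vector independent of $Z_{ij}$ and of the oracle's randomness. Hence $\mathbb E\langle\hat g(y+rZ_{ij}),Z'_{ij}\rangle^2\le V$, and

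$$\mathbb E(\hat D_i-D_i)^2\le\frac{\pi^2r^2V}{4m}. \tag{10}$$

**Weights.** Let $W_i=e^{\beta h(X_i)}/\mathbb Ee^{\beta h(X_i)}$. Then $\mathbb EW_i=1$ and $\mathbb E[W_i\hat g_i]=\theta$. Since $|H|\le B/2$ and $\beta^2r^2\|b\|^2\le\eta^4\lambda_\tau/2$,

$$\mathbb EW_i^2\le e^{2\beta B+\beta^2r^2\|b\|^2}\le A.$$

Also $\|\theta\|\le\sup\|\nabla h\|\le\sqrt V$, so $\mathbb E[\|\hat g_i-\theta\|^2\mid X_i]\le4V$. By the inequalities of Chebyshev and Markov, and by (10) with a union bound, each of the following four statements fails with probability at most $1/8$:

$$\frac1n\sum_iW_i\ge\frac12,\qquad \Big\|\frac1n\sum_iW_i(\hat g_i-\theta)\Big\|\le\frac\omega8,$$

$$\frac1n\sum_iW_i\|\hat g_i-\theta\|\le16\sqrt V,\qquad \max_i\beta|\hat D_i-D_i|\le\chi.$$

Suppose that all four hold. The weights in (5) are proportional to $\hat W_i=W_ie^{\beta(\hat D_i-D_i)}$, and $|\hat W_i-W_i|\le2\chi W_i\le W_i/2$. Therefore

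$$\|\hat\theta-\theta\|=\frac{\|\frac1n\sum_i\hat W_i(\hat g_i-\theta)\|}{\frac1n\sum_i\hat W_i}\le4\Big(\frac\omega8+32\chi\sqrt V\Big)=\omega.$$

This holds with probability at least $1/2$ for every $y$. By Lemma 3, with probability at least $2q_\tau$ we have both $\langle u,\hat\theta\rangle\ge\eta\tau/4$ and $\|\hat\theta\|\le6\eta^{-3/2}\tau$. On that event, $\langle b,v\rangle\ge\kappa\tau$.

**The radius constraint.** Each argument of $\hat g$ in (5) has law $N(0,(s^2+r^2)I)$, and $\sqrt{s^2+r^2}\le(1-4\eta)R/\sqrt d$. By (7), the actual trial is abandoned with probability at most

$$C\exp\big(7\eta\lambda_\tau-\eta^2d/2\big).$$

Here $d=8\lambda_\tau(R\tau/B)^2\ge8C_0^2\lambda_\tau$ and $\lambda_\tau\ge\eta^2/8$. For large $C_0$, this probability is at most $q_\tau$. When the actual trial is not abandoned, it agrees with the one analyzed above. Its success probability is thus at least $2q_\tau-q_\tau=q_\tau$. ∎

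### C.4 Proof of Proposition 1

**Initialization.** With $a=0$, we have $\mathbb E\hat g(0)=\nabla H(0)-\nabla F(0)$. Give the first estimate failure probability $\delta/3$. If it is accurate, then $\|b\|\le\Gamma+\epsilon/2$ after step 1.

If there are no levels, then $\Gamma\le\epsilon/2$ and we are done. Otherwise $\epsilon<2\Gamma$ and the largest level has $\tau\ge\Gamma$, so $\|b\|\le2\tau$. The number of levels is $K=O(\log(2+\lambda))$.

**One level.** Use $J=\lceil16/\kappa^2\rceil$ blocks, each with $\lceil q_\tau^{-1}\log(3JK/\delta)\rceil$ trials. Give each test failure probability $\delta/3$ divided by the total number of trials over all levels.

The mean estimated by a test is

$$\langle b,v\rangle+\frac{H(Rv/2)-H(-Rv/2)}R.$$

By (6), $B/R\le\kappa\tau/8$. An accurate test therefore determines $\langle b,v\rangle$ to within $\kappa\tau/4$. It accepts every $v$ with $\langle b,v\rangle\ge\kappa\tau$, and every accepted $v$ has $\langle b,v\rangle\ge\kappa\tau/2$.

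By (3), each update decreases $\|b\|^2$ by at least $\kappa^2\tau^2/4$. While the tests are accurate, $\|b\|\le2\tau$ is preserved, so the variance bound (9) applies to the next test.

Suppose that all tests are accurate, and that a level starts with $\|b\|\le2\tau$ but ends with $\|b\|>\tau$. It then made fewer than $12/\kappa^2$ updates, so some block made none. Throughout that block $\tau<\|b\|\le2\tau$, and no trial returned $v$ with $\langle b,v\rangle\ge\kappa\tau$. By Lemma 4 and successive conditioning, this has probability at most $\delta/(3JK)$ for any given block.

A union bound shows that, with probability at least $1-\delta$, every level ends with $\|b\|\le\tau$. The last level is $\tau=\epsilon$.

**Cost.** There are at most $C(1+\lambda)^2e^{(1+14\eta)\lambda}\log(2/\delta)$ trials. Each uses at most $Ce^{7\eta\lambda}$ evaluations of $\hat g$. By (4) and (9), each test uses at most $C(1+\lambda)^2\log(2/\delta)$ evaluations. The total, including step 1, is at most $Ce^{(1+22\eta)\lambda}\log^2(2/\delta)$. Each evaluation makes $2n_0=O((LB+\sigma^2)/\epsilon^2)$ calls to $\mathcal S$, all within radius $R$. ∎

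### C.5 Proof of Proposition 2

Divide the failure probability equally among the $O(T)$ estimates. The stated cost follows from (4). Every iterate has norm at most $T\omega/L\le12\Delta/(\eta\epsilon)\le R$.

Suppose that all estimates are accurate. Within a round, put $G=F+\langle b,\cdot\rangle$, so that $\|g^t-\nabla G(x^t)\|\le\omega$. If the round outputs $x^t$, then

$$\|\nabla F(x^t)\|\le4\omega+\|b\|\le\epsilon,$$

provided that $\|b\|\le(1-\eta)\epsilon$ still holds.

Otherwise, smoothness gives at each step

$$G(x^{t+1})\le G(x^t)-\frac\omega L(\|g^t\|-\omega)+\frac{\omega^2}{2L}\le G(x^t)-\frac{3\omega^2}{2L}.$$

Since $F(x^T)\ge F(0)-\Delta$,

$$\langle b,x^T\rangle\le\Delta-\frac{3T\omega^2}{2L}\le-\frac{T\omega^2}L.$$

The vector $v=-Lx^T/(T\omega)$ thus satisfies $\|v\|\le1$ and $\langle b,v\rangle\ge\omega$. The update is $a\leftarrow a-\omega v$, so by (3) it decreases $\|b\|^2$ by at least $\omega^2$. Hence $\|b\|$ never increases, and at most $\epsilon^2/\omega^2=16/\eta^2$ rounds end without an output. ∎

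### C.6 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Apply Proposition 1 with accuracy $(1-\eta)\epsilon$, and then Proposition 2, each with failure probability $\delta/3$. Condition (6) holds for the smaller accuracy after enlarging $C_0$.

Since $(1+22\eta)/(1-\eta)^2\le1+25\eta$, rescaling $\eta$ gives a deterministic bound $\bar N\le CQ\log^2(Q/\delta)$ on the number of calls to $\mathcal S$. Choose $k=\lceil8\log(3\bar N/\delta)\rceil$. By Lemma 1, the real and ideal runs coincide with probability at least $1-\delta/3$. Each call to $\mathcal S$ uses $2k$ calls to (1), which gives the stated bound. ∎

*Proof of Corollary 1.* For each fixed $\eta$, condition (6) eventually holds. Case 1 follows from Theorem 3 with sufficiently small $\eta$. For a bounded cost with unrestricted queries, choose $R$ so large that $\lambda\le1$ and (6) holds. Cases 2 and 3 follow by combining Theorems 1 and 3 and then letting $\eta\to0$. ∎

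*Proof of Corollary 2.* We have $\mathbb E\|z-z'\|\le2\sigma$, so Assumption 3 holds with scale $8\sigma$. Theorem 3 gives the second branch of the minimum.

The first branch uses ordinary mean estimation. For independent centered vectors and $p\in[1,2]$, [20, Lemma 4.3] gives

$$\mathbb E\Big\|\sum_iz_i\Big\|\le2\sqrt2\,\mathbb E\Big(\sum_i\|z_i\|^p\Big)^{1/p}.$$

An average of $n$ copies of $g(0)$ therefore has expected error at most $2\sqrt2\,\sigma n^{-(p-1)/p}$. By Markov's inequality, $O(\epsilon^{-p/(p-1)})$ calls give $\|b\|\le\epsilon/2$ with probability at least $9/10$. Proposition 2 and Lemma 1 complete the upper bound. The matching lower bound for $p\le4/3$ is the second part of Theorem 1. ∎
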